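# Sharp Intrinsic Privacy for Distributed Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that a distributed zeroth-order method can be differentially private on all neighboring datasets, and minimax optimal in accuracy, without added noise or clipping. The method is the distributed zeroth-order ADMM (D-ZOA) of Gratton et al., whose privacy theorem rests on a Gaussian model of the iterates. We remove that model and analyze the finite-difference estimator itself, for arbitrary convex Lipschitz losses. Along every direction, the averaged estimator has an exact Gaussian component, up to a total variation error exponentially small in the square root of the number of samples. This gives a non-asymptotic privacy guarantee in every dimension. In a high-dimensional regime, the guarantee is within any prescribed factor $1+\theta$ of that of the Gaussian mechanism, and the constant one cannot be lowered. With a warm start, the algorithm attains the optimal excess risk up to an absolute constant on every connected network.

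**Index Terms**—Alternating direction method of multipliers, differential privacy, distributed optimization, local limit theorems, zeroth-order methods.

## I. Introduction

Many learning problems involve data held by the agents of a network that has no trusted coordinator. The agents fit a common model by repeatedly exchanging estimates with their neighbors, for instance through the alternating direction method of multipliers (ADMM). These messages can disclose individual records. The usual remedy is to add calibrated noise to them.

When only function values are available, the agents estimate gradients from evaluations at random points. Their messages are then random before any noise is added. This paper determines how much privacy that randomness provides when the function being evaluated is an augmented Lagrangian.

### A. Related Work

Gratton, Venkategowda, Arablouei, and Werner [1] introduced D-ZOA, which solves the primal ADMM step with the two-point estimator of [2]. Their main theorem asserts $(\epsilon,\delta)$-differential privacy of each iteration. Its proof replaces the iterate by a Gaussian vector with independent entries and a data-independent variance, and it does not bound the error of this replacement.

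The algorithms in [3]–[5] obtain privacy by adding noise, and the authors of [4], [5] ask whether zeroth-order methods need it. The work in [6] shows that common zeroth-order estimators are not private in general. Its counterexamples use a dataset on which the objective vanishes identically.

The closest positive results are conditional. Hu et al. [7] prove noise-free privacy for a Wishart matrix applied to a unit vector, provided that the vectors of neighboring datasets are aligned. Wang and Tang [8] treat distributed optimization with one random direction per step. Their privacy theorems require differentiable objectives whose neighboring gradients are nondegenerate and close relative to their size, which can fail near a minimizer. Moreover, those theorems concern the directional-derivative limit of the estimator, whereas their convergence theorems concern the finite-difference estimator.

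Optimal excess risks for explicitly randomized algorithms are studied in [9] for one agent and in [10] for several agents without a trusted server.

### B. Contributions

We prove intrinsic privacy for D-ZOA as specified in [1], with no distributional hypothesis. In contrast to [7], [8], the result covers finite differences, non-smooth losses, vanishing gradients, and all neighboring datasets. The protection comes from the interaction of the smoothing vector with the ADMM penalty. The curvature of this penalty does not depend on the data, so the counterexamples of [6] do not apply.

We also find the sharp leading constant in high dimension. In that regime, the calibration formula of [1, Theorem 1] becomes valid for an explicit noise level. Finally, we show that one and the same algorithm is intrinsically private and minimax optimal.

The main new step is Lemma 1, which extracts a Gaussian component from the estimator. Its proof uses classical Fourier and exponential-tilting arguments [11]. Letting some summands hide the others is an idea familiar from [12], [13]. Lemma 2 uses the Maurey–Pisier rotation [14].

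Our absolute constants are not optimized, so the results do not certify small sample sizes such as the $J=30$ used in the experiments of [1].

### C. Paper Organization

Sections II and III specify the problem and the algorithm. Section IV gives the privacy results, Section V gives the accuracy results, and Section VI concludes. The longer proofs are in the appendices.

### D. Mathematical Notations

The norm $\|\cdot\|$ is Euclidean, $\Phi$ is the standard normal distribution function, and $Z,Z_1,Z_2$ are standard normal variables. TV stands for total variation distance. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_\theta,c_\theta$ depend only on $\theta$.

## II. System Model

There are $K$ agents on a connected undirected graph. The neighborhood $\mathcal N_k$ of agent $k$ contains $k$. Agent $k$ holds a dataset $\mathcal D_k$ of $N_k$ records and can evaluate

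$$f_k(\boldsymbol\beta)=\frac1{N_k}\sum_{j=1}^{N_k}\ell(\mathbf x_{k,j},y_{k,j};\boldsymbol\beta)+\frac\eta K R(\boldsymbol\beta),\qquad \boldsymbol\beta\in\mathbb R^P .$$

The goal is to minimize $\bar f=K^{-1}\sum_kf_k$.

*Assumption 1:* For every record, the loss is convex and $c_1$-Lipschitz in $\boldsymbol\beta$. The function $\eta R/K$ is convex and $(L-c_1)$-Lipschitz.

Thus $f_k$ is $L$-Lipschitz, and replacing one record changes it by a function with Lipschitz constant at most

$$\Delta_k=2c_1/N_k .$$

## III. Non-Smooth Distributed Learning

### A. Distributed ADMM Algorithm

All primal and dual variables start at zero. In iteration $m=1,\dots,M$, agent $k$ computes and shares an approximate minimizer $\boldsymbol\beta_k^{(m)}$ of

$$\mathcal F_k(\boldsymbol\beta)=f_k(\boldsymbol\beta)+\boldsymbol\beta^{\mathsf T}\boldsymbol\gamma_k^{(m-1)}+\rho|\mathcal N_k|\|\boldsymbol\beta\|^2-\rho\boldsymbol\beta^{\mathsf T}\sum_{l\in\mathcal N_k}\big(\boldsymbol\beta_k^{(m-1)}+\boldsymbol\beta_l^{(m-1)}\big).$$

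It then sets $\boldsymbol\gamma_k^{(m)}=\boldsymbol\gamma_k^{(m-1)}+\rho\sum_{l\in\mathcal N_k}(\boldsymbol\beta_k^{(m)}-\boldsymbol\beta_l^{(m)})$. The quadratic part of $\mathcal F_k$ has curvature $\mu_k=2\rho|\mathcal N_k|$.

### B. Zeroth-Order Method

Let $\boldsymbol\nu_1,\boldsymbol\nu_2$ be independent standard Gaussian vectors in $\mathbb R^P$. At a point $\mathbf a$, the estimator of [2] for a function $F$ is

$$\Gamma_F=D_F\,\boldsymbol\nu_2,\qquad D_F=\frac{F(\mathbf a+u_1\boldsymbol\nu_1+u_2\boldsymbol\nu_2)-F(\mathbf a+u_1\boldsymbol\nu_1)}{u_2}.$$

The inner loop runs $\mathbf a_t=\mathbf a_{t-1}-\alpha_t\mathbf g_t$ for $t=1,\dots,T$ and returns $\boldsymbol\beta_k^{(m)}=\mathbf a_T$. Here $\mathbf g_t$ averages $J\ge2$ independent copies of $\Gamma_{\mathcal F_k}$ at $\mathbf a_{t-1}$, with radii $u_{1,t},u_{2,t}>0$. The parameters do not depend on the data, and each agent keeps its Gaussian vectors secret.

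We assume throughout that $u_{2,t}\le u_{1,t}/\sqrt P$. The algorithm of [1] is the special case $\mathbf a_0=\mathbf 0$, $u_{1,t}=u/t$, $u_{2,t}=u/(Pt)^2$.

### C. Privacy

We use Gaussian differential privacy [15] with an additive slack. Put $H_\zeta(p)=\Phi(\Phi^{-1}(p)+\zeta)$, with $H_\zeta(p)=1$ for $p\ge1$.

**Definition 1.** A mechanism $\mathcal M$ is *$(\zeta,\tau)$-private* if, for all datasets $\mathcal D,\mathcal D'$ differing in one record and all events $\mathcal O$,

$$\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le H_\zeta\big(\Pr[\mathcal M(\mathcal D')\in\mathcal O]\big)+\tau .$$

By the Neyman–Pearson lemma, $H_\zeta(p)$ is the largest probability under $\mathcal N(\zeta,1)$ of an event that has probability $p$ under $\mathcal N(0,1)$. Hence a $(\zeta,\tau)$-private mechanism is $(\epsilon,\delta+\tau)$-differentially private whenever the Gaussian mechanism with sensitivity-to-noise ratio $\zeta$ is $(\epsilon,\delta)$-differentially private. For $\epsilon\le1$, by [16, Theorem A.1], it suffices that

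$$\zeta\le\epsilon/\sqrt{2\log(1.25/\delta)} .\tag{1}$$

The function $H_\zeta$ is nondecreasing, concave, and subadditive, and $H_\zeta\circ H_{\zeta'}=H_{\zeta+\zeta'}$. For $\zeta\le1$ and $p\in[0,1]$, Hölder's inequality applied to the likelihood ratio $e^{\zeta Z-\zeta^2/2}$ gives

$$H_\zeta(p)\le2\sqrt p,\qquad H_\zeta(p)-p\le C\zeta\min\{p,1-p\}^{3/4}.\tag{2}$$

## IV. Intrinsic Differential Privacy Guarantee

Fix one inner step and condition on all earlier gradient estimates. The function being evaluated has the form

$$F(\boldsymbol\beta)=f(\boldsymbol\beta)+\mathbf h^{\mathsf T}(\boldsymbol\beta-\mathbf a)+\frac\mu2\|\boldsymbol\beta-\mathbf a\|^2+\text{const},\tag{3}$$

where $f$ is convex and $L$-Lipschitz, $\mu=\mu_k$, and $\mathbf a,\mathbf h$ are fixed. No bound on $\mathbf a$ or $\mathbf h$ is assumed. Define

$$\sigma=\mu u_1\sqrt P,\qquad b=1+\frac L\sigma,\qquad r=\frac{u_2\sqrt P}{u_1}\le1 .$$

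Then

$$D_F=\mathbf h^{\mathsf T}\boldsymbol\nu_2+Y,\qquad Y=\mu u_1\boldsymbol\nu_1^{\mathsf T}\boldsymbol\nu_2+\frac{\mu u_2}2\|\boldsymbol\nu_2\|^2+D_f .\tag{4}$$

The first term of $Y$ has variance $\sigma^2$. It cannot be treated as independent noise, because the non-smooth term $D_f$ depends on the same random vectors.

### A. Distribution of the Gradient Estimate

**Lemma 1.** Let $F_1,\dots,F_n$ have the form (3) with common $\mathbf a,\mathbf h,\mu$. Let $\mathbf S=\sum_j\Gamma_{F_j}$, with independent samples, and let $\mathbf v$ be a unit vector. Then $\mathbf S$ is within TV distance $\tau_0$ of a vector $\mathbf W+\omega\sqrt n\,Z\mathbf v$, with $\mathbf W$ and $Z$ independent, for either of the following choices.

1. In all cases, $\omega=c\sigma/\log(eb)$ and $\tau_0=Cn\exp(-c\sqrt n/b^4)$.
2. If $\theta\in(0,1)$ and $\min\{P,\sigma/L,1/r\}\ge C_\theta$, then $\omega=(1-\theta)\sigma$ and $\tau_0=C_\theta n\exp(-c_\theta\sqrt n)$.

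*Proof.* See Appendix A.

The lemma does not say that $\mathbf S$ is close to a Gaussian vector. Leaving $\mathbf W$ arbitrary is what permits an error far smaller than that of the central limit theorem.

### B. $l_2$-Norm Sensitivity

The estimator is linear in the function to which it is applied. Its sensitivity therefore follows from the next lemma, applied to the difference of two neighboring objectives.

**Lemma 2.** If $f$ is $\Delta$-Lipschitz, not necessarily convex, then

$$\mathbb E D_f^2\le(1+r/2)^2\Delta^2,\qquad \mathbb E\exp\big(D_f^2/(16\Delta^2)\big)\le\sqrt2 .$$

For $\theta\in(0,1]$, except with probability $Ce^{-c\theta^2n}$, the sum of $n$ independent copies of $\Gamma_f$ has norm at most

$$(1+\theta)^2(1+r/2)\Delta\big(n+\sqrt{nP}\big).$$

*Proof.* See Appendix B.

### C. Intrinsic Privacy of One Step

**Theorem 1.** Under Assumption 1, for every $\mathbf a$ and $\mathbf h$, the gradient estimate of agent $k$ is $(\zeta,\tau)$-private for either of the following choices, provided that $\zeta\le1$.

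1. In every dimension,
$$\zeta=C\log(eb)\,\frac{\Delta_k\sqrt{J+P}}\sigma,\qquad \tau=CJ\exp\big(-c\sqrt J/b^4\big).$$
2. If $\theta\in(0,1)$ and $\min\{P,\ J/P,\ \sigma/L,\ 1/r\}\ge C_\theta$,
$$\zeta=(1+\theta)\frac{\Delta_k\sqrt J}\sigma,\qquad \tau=C_\theta J\exp\big(-c_\theta\sqrt J\big).$$

*Proof.* See Appendix C.

When $\sigma\ge L$, a slack $\tau$ requires only $J=O(\log^2(2/\tau))$ samples. Part 2 recovers the formula of [1, Theorem 1], including its numerical constant.

**Corollary 1.** Assume the conditions of part 2 with $\theta=0.02$. Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and

$$\sigma_k:=u_1\sqrt{P/J}\ \ge\ \frac{c_1\sqrt{2.1\log(1.25/\delta)}}{\rho|\mathcal N_k|N_k\,\epsilon}.$$

Then the step is $(\epsilon,\delta+\tau)$-differentially private.

*Proof.* We have $\zeta=1.02\,c_1/(\rho|\mathcal N_k|N_k\sigma_k)$. Since $1.02^2<1.05$, inequality (1) holds, and in particular $\zeta\le1$. ∎

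**Proposition 1.** The factor $1+\theta$ in Theorem 1 cannot be replaced by a constant below one. Also, no $(\epsilon,\delta)$ guarantee with $\delta<1$ holds uniformly in the smoothing radius, even for $M=T=1$.

*Proof.* Take $R=0$ and $\mathbf a=\mathbf h=\mathbf 0$.

For the first claim, use the loss $\mathbf x^{\mathsf T}\boldsymbol\beta$, with one record equal to $\pm c_1\mathbf e_1$ and the others zero. Fix $P,\sigma,r$, and let $J\to\infty$ with $L=c_1$ chosen so that $\Delta_k\sqrt J/\sigma=1$. By (4) and the central limit theorem, the first entry of $\sqrt J\mathbf g/\sigma$ converges in law to $\mathcal N(\pm\frac12,v)$, where $v=1+O(1/P+r^2)$. Since $\tau\to0$, testing the sign of this entry forces $\zeta\ge v^{-1/2}$. This bound tends to one as $P\to\infty$ and $r\to0$.

For the second claim, use the loss $\max\{0,1-\mathbf x^{\mathsf T}\boldsymbol\beta\}$ and let $u_1\to0$. If all records are zero, the output tends to $\mathbf 0$ almost surely. If one record is $c_1\mathbf e_1$ instead, the output tends to a nonzero multiple of $\sum_j(\mathbf e_1^{\mathsf T}\boldsymbol\nu_2^j)\boldsymbol\nu_2^j$, which is almost surely nonzero. The TV distance between the two outputs therefore tends to one. ∎

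The second example adapts the argument of [6]. It shows that the value of $\epsilon$ in [1, Corollary 1], which does not involve the smoothing radius, is not a valid guarantee in general.

### D. Total Privacy Leakage

**Theorem 2.** Let $(\zeta_t,\tau_t)$, with $\zeta_t\le1$, be the parameters given by Theorem 1 for inner step $t$ of agent $k$. The collection of all messages and inner iterates of D-ZOA is $(\bar\zeta,\bar\tau)$-private with respect to $\mathcal D_k$, where

$$\bar\zeta^2=M\sum_{t=1}^T\zeta_t^2,\qquad\bar\tau=2M\sum_{t=1}^T\tau_t .$$

This remains true if all other agents reveal their data and randomness.

*Proof.* See Appendix D.

For the schedule of [1], put $b_T=1+LT/(\mu_ku\sqrt P)$. Theorem 2 then gives

$$\bar\zeta\le\frac{Cc_1\log(eb_T)}{\rho|\mathcal N_k|N_k\,u}\sqrt{MT^3(1+J/P)},\qquad\bar\tau\le CMTJ\exp\big(-c\sqrt J/b_T^4\big).$$

## V. Convergence Analysis

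We now use a single warm-started inner step. For a common $\sigma$, set

$$T=1,\qquad\mathbf a_0=\boldsymbol\beta_k^{(m-1)},\qquad\alpha_1=1/\mu_k,\qquad u_1=\sigma/(\mu_k\sqrt P).\tag{5}$$

This is a zeroth-order form of linearized decentralized ADMM [17]. Agent $k$ outputs $\hat{\boldsymbol\beta}_k=M^{-1}\sum_{m=0}^{M-1}\boldsymbol\beta_k^{(m)}$.

Define the normalized Laplacian by $(\boldsymbol\Lambda\mathbf w)_k=(2|\mathcal N_k|)^{-1}\sum_{l\in\mathcal N_k}(\mathbf w_k-\mathbf w_l)$. Let $\lambda$ be its smallest positive eigenvalue, with $\lambda=1$ if $K=1$. Put $\chi=\max_k|\mathcal N_k|/\min_k|\mathcal N_k|$, $\bar\mu=K^{-1}\sum_k\mu_k$, and $N=\min_kN_k$.

**Theorem 3.** Let Assumption 1 hold, let $B>0$ and $\bar\zeta,\bar\tau\in(0,1]$, and put $\varrho=c_1\sqrt P/(N\bar\zeta\sqrt K)$. For a sufficiently large absolute constant $C_0$, choose

$$J=\Big\lceil C_0\Big(\frac{\chi^2P}{\lambda^2}+\log^2\frac{2+\chi KL/\varrho}{\bar\tau}\Big)\Big\rceil,\qquad M=\Big\lceil\frac{\chi^2KJL^2}{P\varrho^2}\Big\rceil,\qquad\sigma=C_0\varrho\sqrt{\frac{KMJ}P},$$

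and choose $\rho$ so that $\bar\mu=M\varrho/B$. Then D-ZOA with (5) is $(\bar\zeta,\bar\tau)$-private for every agent. For every $\boldsymbol\beta$ with $\|\boldsymbol\beta\|\le B$,

$$\frac1K\sum_k\mathbb E\bar f(\hat{\boldsymbol\beta}_k)-\bar f(\boldsymbol\beta)\le C\,\frac{c_1B\sqrt P}{N\bar\zeta\sqrt K}.$$

*Proof.* See Appendix E.

By (1), a total budget $(\epsilon,\delta)$ with $\epsilon\le1$ gives excess risk $O\big(c_1B\sqrt{P\log(2/\delta)}/(N\epsilon\sqrt K)\big)$.

Suppose that the network is fixed, $\varrho\le L$, and $P$ dominates the logarithmic term in $J$. Each agent then makes $2MJ=O(PL^2/\varrho^2)$ evaluations. In order of magnitude, this is no more than the non-private bound of [2] requires for the same accuracy.

Lower bounds of the following type are known [9], [10]. We include a proof for our privacy definition, using the beta prior of [18] and a transcript argument in the style of [19].

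**Theorem 4.** Let $N_k=N$ for all $k$, $0<\zeta\le\min\{1,c\sqrt P\}$, and $\tau\le\zeta^2/P$. Consider any protocol whose agents use independent private randomness and whose transcript is $(\zeta,\tau)$-private for each agent. Let $\hat{\boldsymbol\beta}$ be computed from the transcript. There is an instance satisfying Assumption 1, with $L=2c_1$ and a minimizer of norm at most $B$, on which

$$\mathbb E\bar f(\hat{\boldsymbol\beta})-\min\bar f\ge c\,c_1B\min\Big\{1,\frac{\sqrt P}{N\zeta\sqrt K}\Big\}.$$

*Proof.* See Appendix F.

## VI. Conclusion

Applied to an augmented Lagrangian, the doubly smoothed two-point estimator is differentially private for all convex Lipschitz losses once enough samples are averaged. In a high-dimensional regime it matches the Gaussian mechanism to leading order, and with a warm start it yields the optimal excess risk. Our analysis treats the inner iterates as public. Whether hiding them improves the dependence on $T$ remains open.

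## Appendix A: Proof of Lemma 1

We first treat scalar sums. Recall that a density bounded by $1/s$ has variance at least $s^2/12$.

**Lemma 3.** Let $X_1,\dots,X_n$ be independent, each with a density bounded by $1/s$ and supported on an interval of length $d=\kappa s$, where $\kappa\ge1$. Let $w^2$ be the variance of their sum, and let $\theta\in(0,1)$. The sum is within TV distance $Cn\exp(-c\theta^2\sqrt n/\kappa^2)$ of a variable $W+\sqrt{1-\theta}\,wZ$, with $W$ and $Z$ independent.

*Proof.* Center the variables and put $\vartheta=\theta/4$. We may assume that the claimed bound is below one, so that

$$\theta^2\sqrt n/\kappa^2\ge c^{-1}\log(Cn).\tag{6}$$

We choose $C$ large and $c$ small relative to the absolute constants $C',c'$ below. Split the variables into $\lfloor\sqrt n\rfloor$ groups with sizes in $[\sqrt n/2,2\sqrt n]$.

*Step 1: the density at the mean.* Consider any $k\in[\sqrt n/2,2\sqrt n]$ independent centered variables with densities at most $2/s$ on intervals of length $d$. Denote their characteristic functions by $\varphi_j$ and their variances by $v_j$. Their total variance $v$ lies in $[ks^2/48,kd^2]$.

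Let $|t|\le1/d$. Applying $\cos x\le1-x^2/4$, valid for $|x|\le1$, to the difference of two independent copies gives $|\varphi_j(t)|\le e^{-t^2v_j/4}$. Taylor's formula gives $|\varphi_j(t)-e^{-t^2v_j/2}|\le C'|t|^3d\,v_j$. By telescoping,

$$\Big|\prod_j\varphi_j(t)-e^{-t^2v/2}\Big|\le C'|t|^3d\,v\,e^{-t^2v/4}.$$

The right side has integral at most $C'd/v$. The same bound holds for $\int_{|t|>1/d}e^{-t^2v/2}\,\mathrm dt$.

Let $|t|>1/d$. Write $|\varphi_j(t)|=\mathbb E\cos(tX_j-x_0)$ for a suitable phase $x_0$. Within an interval of length $d$, the points $x$ for which $tx-x_0$ is within $\gamma$ of $2\pi\mathbb Z$ have measure at most $5\gamma d$. For $\gamma=1/(20\kappa)$ they have probability at most $1/2$. Hence $|\varphi_j(t)|\le1-c'/\kappa^2$. Also, $\int|\varphi_1\varphi_2|\le4\pi/s$ by Plancherel's theorem.

Fourier inversion now shows that the sum has a continuous density $q$ with

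$$\big|\sqrt{2\pi v}\,q(0)-1\big|\le C'\kappa/\sqrt k+C'\kappa\sqrt k\,e^{-c'k/\kappa^2}\le\vartheta .\tag{7}$$

The last inequality follows from (6).

*Step 2: a Gaussian lower bound.* Let the sum of one group have density $q$, variance $v$, and logarithmic moment generating function $\Psi$. For $|t|\le\vartheta/d$, exponential tilting by $t$ multiplies each individual density by a factor in $[e^{-\vartheta},e^\vartheta]$. Consequently $e^{-\vartheta}v\le\Psi''(t)\le e^\vartheta v$.

Every $x$ with $|x|\le\vartheta e^{-\vartheta}v/d$ therefore equals $\Psi'(t)$ for such a $t$, and

$$tx-\Psi(t)\le tx-e^{-\vartheta}vt^2/2\le e^\vartheta x^2/(2v).$$

The tilted sum has mean $x$ and density $q_t(y)=e^{ty-\Psi(t)}q(y)$. Applying (7) to the centered tilted variables yields

$$q(x)\ge\frac{1-\vartheta}{\sqrt{2\pi e^\vartheta v}}\exp\Big(-\frac{e^\vartheta x^2}{2v}\Big).$$

On this interval, $q$ thus dominates $1-2\vartheta$ times the density of $\mathcal N(0,e^{-\vartheta}v)$. The Gaussian mass outside the interval is at most $2\exp(-c'\vartheta^2\sqrt n/\kappa^2)$. Up to this TV error, the law of the group sum is a mixture that gives weight $1-2\vartheta$ to $\mathcal N(0,e^{-\vartheta}v)$.

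*Step 3: summation.* Replace each group by its mixture and select the components independently. Each group has variance at most $2\sqrt n\,d^2$, while $w^2\ge ns^2/12$. By Hoeffding's inequality, the original variances of the groups that select their Gaussian component sum to at least $(1-3\vartheta)w^2$, except with probability $\exp(-c'\vartheta^2\sqrt n/\kappa^2)$.

Given such a selection, the sum has an independent Gaussian summand of variance at least $e^{-\vartheta}(1-3\vartheta)w^2\ge(1-\theta)w^2$. Absorb any surplus variance into $W$ and average over the selections. ∎

We now prove Lemma 1. Consider one sample and write $D=D_F$, $\xi=\mathbf v^{\mathsf T}\boldsymbol\nu_2$, and $\mathbf o=\boldsymbol\nu_2-\xi\mathbf v$. Then

$$\Gamma_F=D\mathbf o+X\mathbf v,\qquad X=D\xi .$$

We show that, given $(\mathbf o,D)$, the variable $X$ satisfies the hypotheses of Lemma 3 on an event of high probability.

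*Step 1: a density bound.* Fix $\boldsymbol\nu_2$ and the component of $\boldsymbol\nu_1$ orthogonal to it. The remaining coordinate $Z=\boldsymbol\nu_1^{\mathsf T}\boldsymbol\nu_2/\|\boldsymbol\nu_2\|$ is standard normal. Increments of a convex function along a line are nondecreasing, so $D_f$ is nondecreasing in $Z$. By (4), $Y$ is a Lipschitz function of $Z$ with

$$\partial Y/\partial Z\ge\sigma\|\boldsymbol\nu_2\|/\sqrt P\quad\text{almost everywhere}.\tag{8}$$

Hence, given $\boldsymbol\nu_2$, the variable $D$ has a density bounded by $\sqrt P/(\sigma\|\boldsymbol\nu_2\|)$. In addition, (4) and Lemma 2 give

$$(\mathbb EY^2)^{1/2}\le\sigma(1+r)+2L\le2\sigma b .\tag{9}$$

*Step 2: a typical event.* Fix $p\in(0,1/2]$, and put $U=\|\mathbf h\|+\sigma b$ and $V=|\mathbf h^{\mathsf T}\mathbf v|+\sigma b$. There is $A\ge1$, depending only on $p$, such that

$$\mathcal E_0=\Big\{|\xi|\le A,\quad|Y|\le A\sigma b,\quad\|\boldsymbol\nu_2\|\ge\frac{\sqrt P}A,\quad\frac U{Ab}\le|D|\le AU\Big\}$$

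has probability at least $1-p/2$. The three upper bounds follow from Chebyshev's inequality. The bound on $\|\boldsymbol\nu_2\|$ follows from

$$\Pr[\|\boldsymbol\nu_2\|\le t\sqrt P]\le e^{1/2}\,\mathbb Ee^{-\|\boldsymbol\nu_2\|^2/(2t^2P)}\le2t .$$

For the lower bound on $|D|$, there are two cases.

- If $\|\mathbf h\|\le A^{1/4}\sigma b$, then $U/(Ab)\le2A^{-3/4}\sigma$. Applying Step 1 on $\{\|\boldsymbol\nu_2\|\ge\sqrt{P/A}\}$ bounds the failure probability by $2A^{-1/2}+4A^{-1/4}$.
- Otherwise $U\le2\|\mathbf h\|$. Failure then implies $|Y|>A^{-1/8}\|\mathbf h\|$ or $|\mathbf h^{\mathsf T}\boldsymbol\nu_2|\le3A^{-1/8}\|\mathbf h\|$. By (9), this has probability at most $4A^{-1/4}+3A^{-1/8}$.

*Step 3: the conditional law.* The event $\mathcal E_0$ is determined by $(\mathbf o,\xi,D)$. Given $\mathbf o$, let $\psi(x,y)$ be the joint density of $(\xi,D)$ multiplied by the indicator of $\mathcal E_0$. Step 1 gives $\psi\le A/\sigma$.

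The marginal $\bar\psi(y)=\int\psi(x,y)\,\mathrm dx$ vanishes unless $|y-\mathbf h^{\mathsf T}\mathbf o|\le AV$ and $U/(Ab)\le|y|\le AU$. Define

$$\mathcal E=\mathcal E_0\cap\Big\{\bar\psi(D)\ge\frac1{A'}\max\Big(\frac1V,\frac1{|D|\log(eb)}\Big)\Big\}.$$

Integrating the two thresholds over the two ranges of $y$ gives

$$\Pr[\mathcal E_0\setminus\mathcal E]\le\frac1{A'}\Big(2A+\frac{2\log(A^2b)}{\log(eb)}\Big).$$

Thus $\Pr[\mathcal E]\ge1-p$ for some $A'\ge1$ depending only on $p$.

Given $(\mathbf o,D)$ and $\mathcal E$, the density of $X$ is at most

$$\frac A{\sigma|D|\bar\psi(D)}\le\frac{A^2A'}\sigma\min\Big\{\frac{Vb}U,\ \log(eb)\Big\}=:\frac1s .$$

The constraints $|\xi|\le A$ and $|D-\mathbf h^{\mathsf T}\mathbf o-(\mathbf h^{\mathsf T}\mathbf v)\xi|\le A\sigma b$ confine $\xi$ to an interval of length $4A\sigma b/V$. Therefore $X$ lies in an interval of length

$$4A^2\sigma bU/V\le\kappa s,\qquad\kappa=4A^4A'b^2 .$$

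Neither $s$ nor $\kappa$ depends on $f$. Let $Q$ equal $\operatorname{Var}(X\mid\mathbf o,D,\mathcal E)$ on $\mathcal E$ and zero elsewhere. Then $Q\le\kappa^2s^2$ and $\mathbb EQ\ge s^2/24$.

*Step 4: summation.* For each sample $j$, condition on $\mathbf o_j$, $D_j$, and the indicator of $\mathcal E_j$. If $\mathcal E_j$ fails, condition on $\xi_j$ as well. Then $\mathbf S$ is a fixed vector plus $\mathbf v\sum_{j:\mathcal E_j}X_j$, and these $X_j$ are independent.

By Chernoff bounds, except with probability $2\exp(-c\theta^2n/\kappa^2)$, at least $n/4$ of the events $\mathcal E_j$ occur and $\sum_jQ_j\ge(1-\theta)\sum_j\mathbb EQ_j$. Apply Lemma 3 and average over the conditioning. This gives the required representation, with error $Cn\exp(-c\theta^2\sqrt n/\kappa^2)$, for every $\omega$ satisfying

$$\omega^2\le(1-\theta)^2\min_j\mathbb EQ_j .\tag{10}$$

Since $s\ge\sigma/(A^2A'\log(eb))$, taking $p=\theta=1/2$ proves part 1.

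*Step 5: the sharp variance.* Compare the law of $(\boldsymbol\nu_2,Y/\sigma)$ with a reference law under which $Y/\sigma$ is standard normal and independent of $\boldsymbol\nu_2$. Under the conditioning of Step 1, change variables using (8), and then average. This bounds the relative entropy with respect to the reference law by

$$\frac{\mathbb EY^2/\sigma^2-1}2+\mathbb E\log\frac{\sqrt P}{\|\boldsymbol\nu_2\|}\le\frac{(1+r+2L/\sigma)^2-1}2+\frac12\log\frac P{P-2}.$$

Here we used (9), Jensen's inequality, and $\mathbb E\|\boldsymbol\nu_2\|^{-2}=1/(P-2)$. By Pinsker's inequality, the two laws are within TV distance $p$ once $\min\{P,\sigma/L,1/r\}$ is large enough in terms of $p$.

Under the reference law, $Z_1=D/\sqrt{\sigma^2+\|\mathbf h\|^2}$ is standard normal. Given $(\mathbf o,D)$, the variable $X$ is normal with variance

$$\frac{D^2\sigma^2}{\sigma^2+(\mathbf h^{\mathsf T}\mathbf v)^2}\ge\sigma^2Z_1^2 .$$

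Choose $m_0=m_0(\theta)\ge1$ such that $\mathbb E\min\{Z_1^2Z_2^2,m_0\}\ge1-\theta/2$ for independent $Z_1,Z_2$. The expected truncated squared distance from a normal variable to a constant is smallest when that constant is the mean. Hence, for every function $g$, the reference expectation of

$$\min\{(X-g(\mathbf o,D))^2,\ m_0\sigma^2\}$$

is at least $(1-\theta/2)\sigma^2$.

Take $g=\mathbb E[X\mid\mathbf o,D,\mathcal E]$, computed under the true law and set to zero where undefined. Passing to the true law costs at most $pm_0\sigma^2$, and so does restricting to $\mathcal E$. With $p=\theta/(4m_0)$ we obtain $\mathbb EQ\ge(1-\theta)\sigma^2$. Now $b\le2$, so $\kappa\le C_\theta$. Part 2 follows from (10) after rescaling $\theta$. ∎

## Appendix B: Proof of Lemma 2

Let $\boldsymbol\nu(t)=\boldsymbol\nu_1\cos t+\boldsymbol\nu_2\sin t$, $t_0=\arctan(u_2/u_1)$, and $\tilde u=(u_1^2+u_2^2)^{1/2}$. Then $u_1\boldsymbol\nu_1+u_2\boldsymbol\nu_2=\tilde u\boldsymbol\nu(t_0)$. For each $t$, the vectors $\boldsymbol\nu(t)$ and $\boldsymbol\nu'(t)$ are independent and standard Gaussian.

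By Rademacher's and Fubini's theorems, $f$ is almost surely differentiable at $\mathbf a+u_1\boldsymbol\nu(t)$ for almost every $t$. Since $u_1t_0\le u_2$ and $\tilde u-u_1\le u_2^2/(2u_1)$,

$$\frac{|D_f|}\Delta\le\frac1{t_0}\int_0^{t_0}\frac{|\nabla f(\mathbf a+u_1\boldsymbol\nu(t))^{\mathsf T}\boldsymbol\nu'(t)|}\Delta\,\mathrm dt+\frac{r\|\boldsymbol\nu(t_0)\|}{2\sqrt P}=:I_1+I_2 .$$

For each $t$, the integrand is stochastically dominated by $|Z|$. Jensen's inequality gives $\mathbb EI_1^2\le1$ and $\mathbb Ee^{I_i^2/4}\le\mathbb Ee^{Z^2/4}=\sqrt2$ for $i=1,2$. Also, $\mathbb EI_2^2=r^2/4$. The two moment bounds follow from the Minkowski and Cauchy–Schwarz inequalities.

The sum of $n$ copies of $\Gamma_f$ equals $\mathbf G\mathbf d$, where $\mathbf G$ is a $P\times n$ standard Gaussian matrix and $\mathbf d$ lists the difference quotients. Bernstein's inequality gives $\|\mathbf d\|\le(1+\theta)(1+r/2)\Delta\sqrt n$ except with probability $Ce^{-c\theta^2n}$. The operator norm of $\mathbf G$ is at most $\sqrt P+(1+\theta)\sqrt n$ except with probability $e^{-\theta^2n/2}$ [20, Theorem II.13]. A union bound finishes the proof. ∎

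## Appendix C: Proof of Theorem 1

Let $F,F'$ correspond to neighboring datasets. Split the $J$ samples into $q$ blocks whose sizes $n_i$ differ by at most one. Let $\mathbf S_i$ be the sum that uses $F'$ in the first $i$ blocks and $F$ in the others, always with the same Gaussian vectors. We must compare $\mathbf S_0$ with $\mathbf S_q$.

The sums $\mathbf S_{i-1}$ and $\mathbf S_i$ share the contribution $\mathbf R_i$ of the samples outside block $i$, and $\mathbf R_i$ is independent of that block. By Lemma 2 with tolerance $\vartheta$, the two contributions $\mathbf z,\mathbf z'$ of block $i$ satisfy

$$\|\mathbf z-\mathbf z'\|\le d_i:=(1+\vartheta)^2(1+r/2)\Delta_k\big(n_i+\sqrt{n_iP}\big)$$

outside an exceptional event. Let $\tau_0$ bound, for all $i$, both the probability of this event and the error in Lemma 1 for $\mathbf R_i$.

Condition on block $i$, and apply Lemma 1 to $\mathbf R_i$ with $\mathbf v$ parallel to $\mathbf z-\mathbf z'$. Put $\zeta_i=d_i/(\omega\sqrt{J-n_i})$. Outside the exceptional event, the Neyman–Pearson lemma and the concavity of $H_{\zeta_i}$ give

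$$\Pr[\mathbf R_i+\mathbf z\in\mathcal O]\le H_{\zeta_i}\big(\Pr[\mathbf R_i+\mathbf z'\in\mathcal O]+\tau_0\big)+\tau_0 .$$

Write $p_i=\Pr[\mathbf S_i\in\mathcal O]$. Averaging over the block and using concavity again gives $p_{i-1}\le H_{\zeta_i}(p_i+\tau_0)+2\tau_0$.

Suppose that $\sum_i\zeta_i\le1$. Subadditivity and (2) then yield

$$H_{\zeta_1+\dots+\zeta_{i-1}}(p_{i-1})\le H_{\zeta_1+\dots+\zeta_i}(p_i)+6\sqrt{\tau_0}.$$

The estimate is therefore $(\sum_i\zeta_i,\ 6q\sqrt{\tau_0})$-private, and

$$\sum_i\zeta_i\le(1+\vartheta)^2(1+r/2)\,\frac{\Delta_k(J+\sqrt{qJP})}{\omega\sqrt{J-\lceil J/q\rceil}} .$$

For part 1, take $q=2$, $\vartheta=1$, and $\omega=c\sigma/\log(eb)$.

For part 2, take $q=\lceil1/\vartheta\rceil$ and $\omega=(1-\vartheta)\sigma$. Choose $C_\theta$ large enough that Lemma 1 applies, $r\le\vartheta$, and $J/P\ge q/\vartheta^2$. The last display is then at most $(1+C\vartheta)\Delta_k\sqrt J/\sigma$, and it suffices to take $\vartheta=c\theta$.

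In both cases, $6q\sqrt{\tau_0}$ is bounded by the stated $\tau$. ∎

## Appendix D: Proof of Theorem 2

Fix the data and randomness of the other agents. Everything observed is then a function of the $MT$ gradient estimates of agent $k$, and Theorem 1 applies to each estimate given the earlier ones. We may assume that $\bar\tau<1$.

Say that a pair of laws $(\mathsf P,\mathsf Q)$ *dominates* a mechanism if, at every significance level, testing between neighboring datasets is no more powerful than testing between $\mathsf P$ and $\mathsf Q$. We use two results from [15, Proposition 2.12 and Theorem 3.2].

- A symmetric pair dominates a mechanism if and only if, for every $\epsilon\ge0$, the mechanism is $(\epsilon,\delta(\epsilon))$-differentially private, where $\delta(\epsilon)=\sup_{\mathcal O}\{\mathsf P(\mathcal O)-e^\epsilon\mathsf Q(\mathcal O)\}$.
- An adaptive composition is dominated by the product of pairs that dominate its steps.

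Let $\delta_\zeta(\epsilon)$ be this supremum for the pair $\mathcal N(\zeta,1),\mathcal N(0,1)$. For $\zeta\le1$ it is at most $1/2$, so

$$\delta_\zeta(\epsilon)+\tau\le2\tau+(1-2\tau)\delta_\zeta(\epsilon).$$

A $(\zeta,\tau)$-private step is thus dominated by the experiment that reveals the true hypothesis with probability $2\tau$ and otherwise samples from this Gaussian pair.

In the product experiment, a disclosure occurs with some probability $\tau'\le\bar\tau$. Otherwise the experiment is a Gaussian shift of length $\bar\zeta$. At level $p$, its power is at most

$$\tau'+(1-\tau')H_{\bar\zeta}\big(p/(1-\tau')\big)\le\bar\tau+H_{\bar\zeta}(p),$$

where the inequality follows from concavity. ∎

## Appendix E: Proof of Theorem 3

Put $v=\sigma^2P/J=C_0^2\varrho^2KM$. The parameter choices give $L^2\le v\le\sigma^2\lambda^2/\chi^2$, and in particular $b\le2$.

*Privacy.* We have $J\ge P$ and $\sigma=C_0c_1\sqrt{MJ}/(N\bar\zeta)$. For large $C_0$, part 1 of Theorem 1 gives $\zeta\le\bar\zeta/\sqrt M$ in each iteration. Since $M\le J(2+\chi KL/\varrho)^2$, the total slack $CMJe^{-c\sqrt J}$ is at most $\bar\tau$. Theorem 2 now applies.

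*Moments of the estimator.* Let $\mathbf w$ stack the $\boldsymbol\beta_k$, and let $\mathbf z$ stack the $\boldsymbol\gamma_k/\mu_k$. In iteration $m$, the vector $\mathbf h$ in (3) is

$$\mathbf h_k=\mu_k\big(\mathbf z^{(m-1)}+\boldsymbol\Lambda\mathbf w^{(m-1)}\big)_k .$$

The smoothed function $\tilde f_k(\boldsymbol\beta)=\mathbb Ef_k(\boldsymbol\beta+u_1\boldsymbol\nu_1+u_2\boldsymbol\nu_2)$ is convex and $L$-Lipschitz, and

$$0\le\tilde f_k-f_k\le\sqrt2\,\chi L\sigma/\bar\mu .\tag{11}$$

Write the gradient estimate as $\mathbf h_k+\mathbf p_k$. Given the past, the $\mathbf p_k$ are independent, and Gaussian integration by parts shows that $\mathbf p_k$ has mean $\nabla\tilde f_k(\boldsymbol\beta_k^{(m-1)})$.

By (4) and Lemma 2, $(\mathbb ED_F^4)^{1/2}\le C(\|\mathbf h_k\|^2+\sigma^2)$. The Cauchy–Schwarz inequality then bounds the trace of the conditional covariance of $\mathbf p_k$ by

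$$C\big(v+(P/J)\|\mathbf h_k\|^2\big).\tag{12}$$

*Disagreement.* With $\mathbf e_k^{(m)}=\mathbf p_k/\mu_k$, the algorithm reads

$$\mathbf w^{(m)}=(\mathbf I-\boldsymbol\Lambda)\mathbf w^{(m-1)}-\mathbf z^{(m-1)}-\mathbf e^{(m)},\qquad\mathbf z^{(m)}=\mathbf z^{(m-1)}+\boldsymbol\Lambda\mathbf w^{(m)} .$$

Let $\pi_k=\mu_k/(K\bar\mu)$ and $\bar{\boldsymbol\beta}=\sum_k\pi_k\boldsymbol\beta_k$. Define $\|\mathbf w\|_*^2=\sum_k\pi_k\mathbb E\|\mathbf w_k\|^2$ and $E_m=\max_{i\le m}\|\mathbf e^{(i)}\|_*$, with $E_0=0$. The operator $\boldsymbol\Lambda$ is self-adjoint for the weights $\pi_k$ and has spectrum in $[0,1]$. Both $\mathbf z$ and $\boldsymbol\Lambda\mathbf w$ have weighted mean zero.

On an eigenspace with eigenvalue $t\ge\lambda$, use the seminorm $((1-t)\|\mathbf w\|_*^2+\|\mathbf z\|_*^2/t)^{1/2}$. Direct expansion shows that the recursion without $\mathbf e$ multiplies it by $\sqrt{1-t}$. The forcing term $(-\mathbf e,-t\mathbf e)$ has seminorm $\|\mathbf e\|_*$. The root sum of squares of these seminorms over all such eigenspaces is therefore at most $2E_m/\lambda$ at time $m$.

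The seminorm dominates both $\|\mathbf z\|_*$ and $\|(1-t)\mathbf w-\mathbf z\|_*$. Hence

$$\|\mathbf w^{(m)}-\mathbf 1\otimes\bar{\boldsymbol\beta}^{(m)}\|_*\le3E_m/\lambda,\qquad\|\mathbf z^{(m)}+\boldsymbol\Lambda\mathbf w^{(m)}\|_*\le5E_m/\lambda .$$

Inserting the second bound into (12) gives

$$E_m^2\le\frac{C\chi v}{\bar\mu^2}+\frac{CP}{J\lambda^2}E_{m-1}^2 .$$

The last coefficient is at most $1/2$ for large $C_0$, so $E_m^2\le C\chi v/\bar\mu^2$. Since $\chi^{-1}\le\mu_k/\bar\mu\le\chi$ and $\chi^2v/\lambda^2\le\sigma^2$, every iteration satisfies

$$\frac1K\sum_k\mathbb E\|\boldsymbol\beta_k-\bar{\boldsymbol\beta}\|^2\le\frac{C\sigma^2}{\bar\mu^2},\qquad\frac1K\sum_k\mathbb E\|\mathbf h_k\|^2\le C\sigma^2 .\tag{13}$$

*Descent.* The weighted mean obeys $\bar{\boldsymbol\beta}^{(m)}=\bar{\boldsymbol\beta}^{(m-1)}-\bar{\mathbf p}/\bar\mu$, where $\bar{\mathbf p}=K^{-1}\sum_k\mathbf p_k$. By (12) and (13), $\mathbb E\|\bar{\mathbf p}\|^2\le L^2+Cv/K$. Convexity and the Lipschitz property give

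$$\nabla\tilde f_k(\boldsymbol\beta_k)^{\mathsf T}(\bar{\boldsymbol\beta}-\boldsymbol\beta)\ge\tilde f_k(\bar{\boldsymbol\beta})-\tilde f_k(\boldsymbol\beta)-2L\|\boldsymbol\beta_k-\bar{\boldsymbol\beta}\| .$$

Expand $\|\bar{\boldsymbol\beta}^{(m)}-\boldsymbol\beta\|^2$, take expectations, and sum over $m$. With (11), (13), and $L\le\sigma$, we obtain

$$\frac1M\sum_{m=0}^{M-1}\mathbb E\bar f(\bar{\boldsymbol\beta}^{(m)})-\bar f(\boldsymbol\beta)\le\frac{\bar\mu B^2}{2M}+\frac{Cv}{K\bar\mu}+\frac{C\chi L\sigma}{\bar\mu}.$$

By Jensen's inequality and (13), passing to the outputs $\hat{\boldsymbol\beta}_k$ adds at most $CL\sigma/\bar\mu$. The first two terms are at most $CB\varrho$. The remaining terms are at most $C\chi LB\sqrt{KJ/(PM)}\le CB\varrho$. ∎

## Appendix F: Proof of Theorem 4

Use the loss $-c_1\mathbf x^{\mathsf T}\boldsymbol\beta/\sqrt P$ with $\mathbf x\in\{-1,0,1\}^P$, and let $\eta R(\boldsymbol\beta)/K=c_1\max\{0,\|\boldsymbol\beta\|-B\}$. Projection onto the ball of radius $B$ does not increase $\bar f$, so we may assume that $\|\hat{\boldsymbol\beta}\|\le B$.

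Draw $\mathbf p$ with independent entries such that $(1+p_i)/2\sim\mathrm{Beta}(t,t)$, where $t\ge1$. Given $\mathbf p$, each agent receives $n\le N$ independent records with independent $\pm1$ entries and mean $\mathbf p$. Its other records are zero. If $\bar{\mathbf x}$ is the mean of the $Kn$ nonzero records, the excess risk equals

$$\frac{c_1n}{N\sqrt P}\big(B\|\bar{\mathbf x}\|-\bar{\mathbf x}^{\mathsf T}\hat{\boldsymbol\beta}\big).\tag{14}$$

Put $A=1+Kn/(2t)$. The beta-binomial formulas give

$$\mathbb E[\mathbf p\mid\text{data}]=(1-1/A)\bar{\mathbf x},\qquad\mathbb E\bar x_i^2=\frac{Kn+2t}{Kn(2t+1)}\ge\frac{2A}{3Kn}.$$

Also, $\mathbb Ep_i^4\le3(\mathbb Ep_i^2)^2$ and $\mathbb E(\bar x_i-p_i)^4\le C/(Kn)^2$, so $\mathbb E\bar x_i^4\le C(\mathbb E\bar x_i^2)^2$. Hölder's inequality yields

$$\mathbb E\|\bar{\mathbf x}\|\ge c\sqrt{PA/(Kn)} .\tag{15}$$

Condition on $\mathbf p$. Let $\mathcal T$ be the transcript, and put $\mathbf t_k(\mathcal T)=\mathbb E[\sum_{j\le n}(\mathbf x_{k,j}-\mathbf p)\mid\mathcal T]$. The likelihood of a transcript factors over the agents, so their datasets remain independent given $\mathcal T$. Hence $\mathbb E\,\mathbf t_k^{\mathsf T}\mathbf t_l=0$ for $k\ne l$. Moreover,

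$$s_k^2:=\mathbb E\|\mathbf t_k\|^2=\sum_{j\le n}\mathbb EU_j,\qquad U_j=\mathbf t_k(\mathcal T)^{\mathsf T}(\mathbf x_{k,j}-\mathbf p).$$

Let $\mathcal T'$ be the transcript when $\mathbf x_{k,j}$ is replaced by an independent copy, and put $U_j'=\mathbf t_k(\mathcal T')^{\mathsf T}(\mathbf x_{k,j}-\mathbf p)$. Then $\mathbb EU_j'=0$, $\mathbb EU_j'^2\le s_k^2$, and $|U_j|,|U_j'|\le4nP$. Privacy, the concavity of $H_\zeta$, inequality (2), and Chebyshev's inequality give

$$\big|\Pr[U_j>y]-\Pr[U_j'>y]\big|\le C\zeta\min\{1,s_k^2/y^2\}^{3/4}+\tau .$$

Integrating over $|y|\le4nP$ and summing over $j$ gives $s_k^2\le Cn\zeta s_k+8n^2P\tau$. Thus $s_k\le Cn\zeta$. Averaging over $\mathbf p$,

$$\mathbb E\,\bar{\mathbf x}^{\mathsf T}\hat{\boldsymbol\beta}=A\,\mathbb E(\bar{\mathbf x}-\mathbf p)^{\mathsf T}\hat{\boldsymbol\beta}=\frac A{Kn}\mathbb E\sum_k\mathbf t_k^{\mathsf T}\hat{\boldsymbol\beta}\le\frac{CAB\zeta}{\sqrt K}.$$

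Let $G=c'P/\zeta^2$ for a small absolute constant $c'$. The hypothesis on $\zeta$ ensures that $G\ge2$. Whenever $nA\le G$, the last display and (15) show that (14) has expectation at least $c\,c_1B\sqrt{nA/K}/N$.

If $G\le2N$, take $n=\lfloor G/2\rfloor$ and $t=Kn$, so that $A=3/2$. Otherwise take $n=N$ and choose $t\ge1$ so that $A=\min\{G/N,1+KN/2\}$. In both cases $c\min\{G,KN^2\}\le nA\le G$. The claimed bound therefore holds on average over the datasets, and hence for at least one of them. ∎
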